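# A Short Steady-State Analysis of Distributed Kalman Filters with Ultimately Accurate Fused Measurement Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the steady-state theorems of Yang, Qian, Duan and Sun for their modified consensus-on-measurement (CM) and consensus-on-information (CI) filters. The setting is a linear time-invariant Gaussian system with positive definite noise covariances. The network is strongly connected, with doubly stochastic weights and positive self-weights. The Modified CI requires collective observability, and the Modified CM requires observability from each node's fused measurement. A dimension count shows that the limiting coupled Riccati equation has a solution, and one scaling inequality gives uniqueness and convergence. One convexity inequality then gives both closed-loop stability and steady-state consistency. The argument treats all four algorithms together, with almost sure conclusions for the two stochastic ones. It does not need the state matrix to be invertible.

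**Index Terms.** Distributed estimation, consensus filters, coupled Riccati equations, covariance intersection.

## I. Introduction

In a sensor network without a fusion center, each node must estimate the state from its own data and from messages sent by its neighbours. Consensus-based distributed Kalman filters do this by repeated local averaging. The CM filter [2] averages measurements. The CI filter [3] averages the priors as well, which amounts to covariance intersection [4].

With finitely many averaging steps, neither filter in general uses the true covariance of the averaged measurement. Yang et al. [1] correct this by estimating that covariance online, with either a direct or a stochastic method. Their main result describes the steady state of the four resulting algorithms: the computed and the true error covariances converge, and the first limit bounds the second [1, Theorems 1, 2, 4–6]. Its technical core is the convergence of Riccati recursions whose measurement covariance is only asymptotically constant [1, Lemma 7].

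The proof in [1] has several layers:

- The Gramian estimate of Battistelli and Chisci [3] bounds the recursion.
- The theory of the harmonic-coupled Riccati equation (HCRE) by Qian et al. [6], which expands the recursion over paths in the network, handles constant parameters.
- Order preservation, continuity in the parameters and a sandwich argument extend this to convergent parameters.
- A singular value decomposition replaces the singular fused covariance by an invertible one.
- Closed-loop stability is taken from [6] and convergence of the error recursion from Cattivelli and Sayed [7]. Consistency is proved separately.

The closest alternative is due to Hu et al. [8], who prove convergence of CI for constant and periodic parameters. They also start from a Gramian bound, and then use monotone sequences and a linear comparison system. Both [6] and [8] assume an invertible state matrix, as does [1] for the Modified CI. He et al. [9] relax invertibility in their study of boundedness.

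The contributions of this paper are as follows.

1) We solve the HCRE without first bounding the recursion. The inverse covariances decrease to a limit, and a dimension count shows that the kernel of this limit is unobservable (Lemma 2).

2) We prove uniqueness and convergence in one step, directly for convergent and possibly singular information matrices (Lemma 3). We obtain stability and consistency from one further inequality (Lemma 4).

3) We deduce the main result of [1] under its own hypotheses, minus invertibility of the state matrix (Theorem 1). The optimality results of [1] also follow, with an explicit bound on the steady-state gap to the centralized Kalman filter (CKF) once the consensus error is small enough (Theorem 2).

Several ingredients are known. Monotone iteration from a small initial covariance is classical and is used in [6]. The scaling in Lemma 3 is the standard device for increasing concave operators [10], [11], and is related to the contraction property of the Riccati map [12], [13]. Relating kernels to unobservable subspaces is familiar for a single Riccati equation; Wu and Lin [14] give a recent treatment by order and concavity. The inequality in Lemma 4 is that of covariance intersection [4], and the observability condition in Section IV-A follows the reachability condition of [8]. What is offered here is the dimension count for the coupled equation and the short route through these ideas.

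Section II describes the filters, and Section III treats the covariance estimates. Section IV proves the main results, and Section V concludes.

*Notation:* Inequalities between symmetric matrices refer to the positive semidefinite order. $X^\dagger$ is the Moore–Penrose inverse, and $[\mathcal X]_{ij}$ is the $(i,j)$ block of $\mathcal X$. The operators $\operatorname{col}$ and $\operatorname{diag}$ stack blocks vertically and diagonally. Node indices run over $1,\dots,N$, and boldface denotes a tuple, such as $\mathbf P=(P_1,\dots,P_N)$.

## II. Problem Formulation

### A. Graph Theory

Let $\mathcal L=[l_{ij}]$ be the nonnegative weight matrix of the network, and let $l_{ij}^{(m)}$ denote the entries of $\mathcal L^m$.

**Assumption 1.** $\mathcal L$ is doubly stochastic, has positive diagonal, and its graph is strongly connected.

This includes the connected undirected networks of [1]. By the Perron–Frobenius theorem [15, Ch. 8],

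$$\delta_m:=\max_{i,j}\big|Nl_{ij}^{(m)}-1\big|$$

tends to zero geometrically. If $\mathcal L$ is symmetric, then $\delta_m\le N|\lambda_2|^m$, where $\lambda_2$ is its second largest eigenvalue in modulus.

### B. System Model

The state $x_k\in\mathbb R^n$ and the measurements satisfy

$$x_{k+1}=Ax_k+w_k,\qquad y_{i,k}=C_ix_k+v_{i,k}.$$

**Assumption 2.** The variables $x_0\sim\mathbf N(\hat x_0,P_0)$, $w_k\sim\mathbf N(0,Q)$ and $v_{i,k}\sim\mathbf N(0,R_i)$ are mutually independent, with $P_0,Q,R_i>0$.

**Assumption 3.** The pair $(A,\operatorname{col}_i(C_i))$ is observable.

### C. Review of the Modified CM/CI Algorithms

Write $X_j:=C_j^TR_j^{-1}C_j=Y_j^TY_j$ with $Y_j\in\mathbb R^{n\times n}$. After $\gamma\ge1$ consensus steps, node $i$ holds

$$\tilde y_{i,k}=\sum_j l_{ij}^{(\gamma)}C_j^TR_j^{-1}y_{j,k}=\tilde C_ix_k+\tilde v_{i,k}.$$

The fused observation matrix and the covariance of $\tilde v_{i,k}$ are

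$$\tilde C_i=\sum_jl_{ij}^{(\gamma)}X_j,\qquad \tilde R_i=\sum_j\big(l_{ij}^{(\gamma)}\big)^2X_j .$$

Node $i$ estimates the quadratic weighted sum $\tilde R_i$ by a matrix $U_{i,k}\ge0$, in one of two ways.

*Direct method.* Node $j$ holds a row $q_j\in\mathbb R^{1\times N}$, and $\Xi:=\operatorname{col}_j(q_j)$ is invertible. (Independent standard Gaussian entries achieve this with probability one.) Then

$$U_{i,k}=u_i(W_{i,k}\otimes I_n)^\dagger u_i^T,\quad u_i=\sum_jl_{ij}^{(\gamma)}Y_j^T(q_j\otimes I_n),\quad W_{i,k}=N\sum_jl_{ij}^{(k\gamma)}q_j^Tq_j .$$

*Stochastic method.* Node $j$ draws independent samples $\theta_{j,s}\sim\mathbf N(0,I_n)$, and

$$U_{i,k}=\frac1k\sum_{s=1}^k\upsilon_{i,s}\upsilon_{i,s}^T,\qquad \upsilon_{i,s}=\sum_jl_{ij}^{(\gamma)}Y_j^T\theta_{j,s}.$$

The auxiliary variables $q_j$ and $\theta_{j,s}$ are independent of $x_0$ and the noises.

Let $\hat x_{i,k}$ and $P_{i,k}$ be the prior estimate and the computed prior covariance, starting from $\hat x_{i,1}=A\hat x_0$ and $P_{i,1}=AP_0A^T+Q$. With $S_{i,k}:=\tilde C_iU_{i,k}^\dagger\tilde C_i$, Algorithms 1–4 of [1] all have the form

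$$
\begin{aligned}
\bar P_{i,k}&=\Big(\sum_j\pi_{ij}P_{j,k}^{-1}+S_{i,k}\Big)^{-1},\\
\hat x_{i,k|k}&=\bar P_{i,k}\Big(\sum_j\pi_{ij}P_{j,k}^{-1}\hat x_{j,k}+\tilde C_iU_{i,k}^\dagger\tilde y_{i,k}\Big),\\
\hat x_{i,k+1}&=A\hat x_{i,k|k},\qquad P_{i,k+1}=A\bar P_{i,k}A^T+Q .
\end{aligned}\tag{1}
$$

Here $\Pi=[\pi_{ij}]$ equals $I_N$ for the Modified CM and $\mathcal L^\gamma$ for the Modified CI.

### D. Problem Formulation

Let $\tilde x_{i,k}=x_k-\hat x_{i,k}$ and $\tilde x_{i,k|k}=x_k-\hat x_{i,k|k}$. As in [1], their *true covariances* are taken over $x_0$ and the noises, with the auxiliary variables held fixed. The task is to find the limits of the computed and the true covariances, and to compare them with each other and with those of the CKF.

## III. Convergence of the Quadratic Weighted Sum

Put $S_i:=\tilde C_i\tilde R_i^\dagger\tilde C_i$. The symmetric matrices $\tilde C_i$ and $\tilde R_i$ are positive combinations of the same $X_j\ge0$, so they have the same kernel and the same range. Since $l_{ii}^{(\gamma)}>0$, it follows that

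$$\tilde C_i\tilde R_i^\dagger\tilde R_i=\tilde C_i,\qquad \ker S_i=\ker\tilde C_i\subseteq\ker C_i.\tag{2}$$

We also use a special case of the continuity of the pseudoinverse [16]. For positive semidefinite matrices,

$$V_k\to V\ \text{ and }\ \ker V\subseteq\ker V_k\quad\Longrightarrow\quad V_k^\dagger\to V^\dagger.\tag{3}$$

To see this, let $E$ be the orthogonal projector onto $\ker V$. Then $V_k+E\to V+E>0$, so for large $k$ we have $V_k^\dagger=(V_k+E)^{-1}-E$, which tends to $V^\dagger$.

**Lemma 1.** *Under Assumption 1, $U_{i,k}^\dagger\to\tilde R_i^\dagger$ for the direct method, and almost surely for the stochastic method.*

*Proof.* Let $B_i=[\,l_{i1}^{(\gamma)}Y_1^T,\dots,l_{iN}^{(\gamma)}Y_N^T\,]$, so that $\tilde R_i=B_iB_i^T$. The two methods give $U_{i,k}=B_iG_{i,k}B_i^T$ with, respectively,

$$G_{i,k}=(\Xi W_{i,k}^\dagger\Xi^T)\otimes I_n\qquad\text{and}\qquad G_{i,k}=\frac1k\sum_{s=1}^k\theta_s\theta_s^T,$$

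where $\theta_s=\operatorname{col}_j(\theta_{j,s})$. In the first case $G_{i,k}\to I$ because $W_{i,k}\to\Xi^T\Xi>0$. In the second, $G_{i,k}\to I$ almost surely by the strong law of large numbers. Hence $U_{i,k}\to\tilde R_i$. Since $\ker\tilde R_i=\ker B_i^T\subseteq\ker U_{i,k}$, (3) applies. ∎

## IV. Steady State of the Modified Filters

### A. Stability Analysis

In this subsection $A$ is any square matrix, $Q>0$, the $S_i\ge0$ are arbitrary, and $\Pi$ is any row-stochastic matrix with positive diagonal. For $Z_j>0$ and $S\ge0$, define

$$F_i(\mathbf Z,S):=A\Big(\sum_j\pi_{ij}Z_j^{-1}+S\Big)^{-1}A^T+Q .$$

Since inversion reverses order, $F_i$ is increasing in $\mathbf Z$ and decreasing in $S$. The HCRE is

$$P_i=F_i(\mathbf P,S_i),\qquad P_i>0,\qquad i=1,\dots,N.\tag{4}$$

For $\Pi=I_N$ it consists of $N$ ordinary discrete algebraic Riccati equations.

Let $\mathcal R_i$ be the set of nodes $j$ for which the $(i,j)$ entry of $\Pi^m$ is positive for some $m\ge0$. The observability condition is:

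**(O)** For each $i$, the only $A$-invariant subspace contained in $\bigcap_{j\in\mathcal R_i}\ker S_j$ is $\{0\}$.

**Lemma 2.** *If (O) holds, then (4) has a solution.*

*Proof.* Let $Z_{i,0}=Q$ and $Z_{i,m+1}=F_i(\mathbf Z_m,S_i)$. Since $Z_{i,1}\ge Z_{i,0}$ and $F_i$ is increasing, $Z_{i,m}$ increases with $m$. Thus $Z_{i,m}^{-1}$ decreases to some $\Omega_i\ge0$. It suffices to show that $\Omega_i>0$, for then $P_i=\Omega_i^{-1}$ solves (4) by continuity.

Put $M_i=\sum_j\pi_{ij}\Omega_j+S_i$. For any $M>0$, completing the square and using the matrix inversion lemma gives

$$x^T(AM^{-1}A^T+Q)^{-1}x=\min_z\big\{z^TMz+(x-Az)^TQ^{-1}(x-Az)\big\}.$$

Take $M=\sum_j\pi_{ij}Z_{j,m}^{-1}+S_i\ge M_i$ and let $m\to\infty$. This yields

$$x^T\Omega_ix\ge\min_z\big\{z^TM_iz+(x-Az)^TQ^{-1}(x-Az)\big\},$$

where the minimum is attained because it is a linear least-squares problem. So if $\Omega_ix=0$, then $x=Az$ for some $z$ with $M_iz=0$. Using also $\pi_{ii}>0$, we have

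$$\ker\Omega_i\subseteq A\ker M_i,\qquad \ker M_i=\ker S_i\cap\bigcap_{j:\,\pi_{ij}>0}\ker\Omega_j\subseteq\ker\Omega_i .$$

A linear map cannot increase dimension, so both inclusions are equalities.

Therefore $\ker\Omega_i$ is $A$-invariant, lies in $\ker S_i$, and lies in $\ker\Omega_j$ whenever $\pi_{ij}>0$. Following paths from $i$, it lies in $\ker S_j$ for every $j\in\mathcal R_i$. By (O), it is $\{0\}$. ∎

Now fix a solution $\mathbf P$ of (4). Since $Q>0$, there is $\rho\in(0,1)$ with

$$P_i-Q<\rho P_i\quad\text{for all }i.\tag{5}$$

The next two proofs use the following elementary fact. If $a_k\ge0$ and $0\le r<1$, then

$$a_{k+1}\le ra_k+o(1)\quad\Longrightarrow\quad a_k\to0.\tag{6}$$

Indeed, once the last term is at most $\varepsilon$, iteration gives $\limsup a_k\le\varepsilon/(1-r)$.

**Lemma 3.** *Let $S_{i,k}\ge0$ and $S_{i,k}\to S_i$. From any positive definite initial values, the recursion $P_{i,k+1}=F_i(\mathbf P_k,S_{i,k})$ converges to $\mathbf P$. In particular, the solution of (4) is unique.*

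*Proof.* On tuples of symmetric matrices use the norm

$$\|\mathbf Z\|_{\mathbf P}:=\min\{c\ge0:\ -cP_i\le Z_i\le cP_i\ \text{ for all }i\}.$$

Let $e_k=\|\mathbf P_k-\mathbf P\|_{\mathbf P}$ and $H_{i,k}=F_i(\mathbf P,S_{i,k})-Q\ge0$. We claim that

$$(1-e_k)H_{i,k}\le P_{i,k+1}-Q\le(1+e_k)H_{i,k}.\tag{7}$$

From $P_{j,k}\le(1+e_k)P_j$ and $S_{i,k}\ge0$ we get

$$\sum_j\pi_{ij}P_{j,k}^{-1}+S_{i,k}\ \ge\ \frac1{1+e_k}\Big(\sum_j\pi_{ij}P_j^{-1}+S_{i,k}\Big).$$

Inverting and multiplying by $A$ and $A^T$ gives the upper bound. If $e_k<1$, the lower bound follows in the same way from $P_{j,k}\ge(1-e_k)P_j$. If $e_k\ge1$, it holds because $P_{i,k+1}\ge Q$.

Since $H_{i,k}\to P_i-Q$, (5) gives $H_{i,k}\le\rho P_i$ for large $k$. Then (7) places $P_{i,k+1}-Q-H_{i,k}$ between $-\rho e_kP_i$ and $\rho e_kP_i$. As $Q+H_{i,k}\to P_i$, the triangle inequality gives

$$e_{k+1}\le\rho e_k+o(1),$$

and $e_k\to0$ by (6).

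Any other solution of (4) is a constant trajectory of the recursion with $S_{i,k}=S_i$, so it equals $\mathbf P$. ∎

Next define

$$\bar P_i=\Big(\sum_j\pi_{ij}P_j^{-1}+S_i\Big)^{-1},\qquad[\mathcal A]_{ij}=\pi_{ij}A\bar P_iP_j^{-1},\qquad D_i=A\bar P_iS_i\bar P_iA^T+Q .$$

**Lemma 4.** *Let $\mathcal D\ge0$ have diagonal blocks $D_i$. Then:*

1) *$\mathcal A$ is Schur stable, so $\mathcal P=\mathcal A\mathcal P\mathcal A^T+\mathcal D$ has a unique solution $\mathcal P$.*
2) *$[\mathcal P]_{ii}\le P_i$, with equality if $\Pi=I_N$.*
3) *If $\mathcal A_k\to\mathcal A$ and $\mathcal D_k\to\mathcal D$, then every trajectory of $\mathcal P_{k+1}=\mathcal A_k\mathcal P_k\mathcal A_k^T+\mathcal D_k$ converges to $\mathcal P$.*

*Proof.* Suppose that $\mathcal X\ge0$ and $[\mathcal X]_{jj}\le cP_j$ for all $j$. Let $\operatorname{col}_j(\xi_j)$ be a centered random vector with covariance $\mathcal X$, and let $J_i(\mathcal X)$ be the covariance of $\sum_j\pi_{ij}P_j^{-1}\xi_j$. Convexity of the square, applied to each linear functional of this sum, gives

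$$J_i(\mathcal X)\le\sum_j\pi_{ij}P_j^{-1}[\mathcal X]_{jj}P_j^{-1}\le c\sum_j\pi_{ij}P_j^{-1}=c\,(\bar P_i^{-1}-S_i).\tag{8}$$

Multiplying by $A\bar P_i$ and its transpose, and using (4) and (5), we obtain

$$[\mathcal A\mathcal X\mathcal A^T]_{ii}\le c\,(P_i-D_i)\le c\rho P_i.\tag{9}$$

1) Iterate (9) from $\mathcal X=I$. The diagonal blocks of $\mathcal A^m(\mathcal A^m)^T$ tend to zero, so $\mathcal A^m\to0$.

2) By (9) with $c=1$, the map $\mathcal X\mapsto\mathcal A\mathcal X\mathcal A^T+\mathcal D$ preserves the conditions $\mathcal X\ge0$ and $[\mathcal X]_{jj}\le P_j$ for all $j$. Its iterates from $0$ converge to $\mathcal P$, which proves the bound. If $\Pi=I_N$, then $\mathcal A$ is block diagonal. Both $P_i$ and $[\mathcal P]_{ii}$ then solve $Z=[\mathcal A]_{ii}Z[\mathcal A]_{ii}^T+D_i$, whose solution is unique by 1).

3) A Schur stable matrix is similar to a strict contraction, so choose $T$ with $\|T\mathcal AT^{-1}\|_2<1$. Since

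$$\mathcal P_{k+1}-\mathcal P=\mathcal A_k(\mathcal P_k-\mathcal P)\mathcal A_k^T+o(1),$$

(6) applies to $a_k=\|T(\mathcal P_k-\mathcal P)T^T\|_2$. ∎

### B. Performance Analysis of the Modified CM/CI

Return to the filter (1), with $S_i=\tilde C_i\tilde R_i^\dagger\tilde C_i$.

**Theorem 1.** *Let Assumptions 1–3 hold. For the Modified CM, assume also that every pair $(A,\tilde C_i)$ is observable. The following statements hold for the direct method, and almost surely for the stochastic method.*

1) *$P_{i,k}\to P_i$ and $\bar P_{i,k}\to\bar P_i$, where $\mathbf P$ is the unique positive definite solution of*

$$P_i=A\Big(\sum_j\pi_{ij}P_j^{-1}+\tilde C_i\tilde R_i^\dagger\tilde C_i\Big)^{-1}A^T+Q .$$

2) *The true covariance of $\tilde x_{i,k}$ converges to $\tilde P_i:=[\mathcal P]_{ii}$, where $\mathcal P$ is the unique solution of*

$$\mathcal P=\mathcal A\mathcal P\mathcal A^T+\Gamma\operatorname{diag}_j(R_j)\Gamma^T+\mathbf 1\mathbf 1^T\otimes Q,\tag{10}$$

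*with $[\Gamma]_{ij}=l_{ij}^{(\gamma)}A\bar P_i\tilde C_i\tilde R_i^\dagger C_j^TR_j^{-1}$.*

3) *The filter is consistent in steady state: $\tilde P_i\le P_i$, and the true covariance of $\tilde x_{i,k|k}$ converges to a limit at most $\bar P_i$. For the Modified CM, both bounds are equalities.*

*Proof.* Fix auxiliary variables for which the convergence in Lemma 1 holds. Then $S_{i,k}\to S_i$.

1) Condition (O) follows from (2). For the Modified CM, $\mathcal R_i=\{i\}$ and $\ker S_i=\ker\tilde C_i$, so (O) is the observability of each $(A,\tilde C_i)$. For the Modified CI, $\mathcal R_i$ contains every node and $\ker S_j\subseteq\ker C_j$, so (O) follows from Assumption 3. Since $P_{i,k+1}=F_i(\mathbf P_k,S_{i,k})$, Lemmas 2 and 3 apply.

2) Substituting $\tilde y_{i,k}=\tilde C_ix_k+\tilde v_{i,k}$ into (1) gives

$$\tilde x_{i,k|k}=\bar P_{i,k}\Big(\sum_j\pi_{ij}P_{j,k}^{-1}\tilde x_{j,k}-\tilde C_iU_{i,k}^\dagger\tilde v_{i,k}\Big).\tag{11}$$

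Hence the stacked prior error $\tilde x_k=\operatorname{col}_i(\tilde x_{i,k})$ satisfies

$$\tilde x_{k+1}=\mathcal A_k\tilde x_k-\Gamma_k\operatorname{col}_j(v_{j,k})+\mathbf 1\otimes w_k .$$

Here $\mathcal A_k$ and $\Gamma_k$ are defined like $\mathcal A$ and $\Gamma$, with $P_{j,k},\bar P_{i,k},U_{i,k}$ in place of $P_j,\bar P_i,\tilde R_i$. By 1) and Lemma 1, they converge to $\mathcal A$ and $\Gamma$.

The three terms on the right are centered and independent. So the covariance of $\tilde x_k$ follows a recursion of the form in Lemma 4, with $\mathcal D$ equal to the constant term of (10). Its diagonal blocks are

$$A\bar P_i\tilde C_i\tilde R_i^\dagger\tilde R_i\tilde R_i^\dagger\tilde C_i\bar P_iA^T+Q=D_i .$$

Parts 1) and 3) of Lemma 4 now give the claim.

3) The statements about $\tilde P_i$ are part 2) of Lemma 4. By (11), the true posterior covariance converges to $\bar P_i\big(J_i(\mathcal P)+S_i\big)\bar P_i$. This is at most $\bar P_i$ by (8) with $c=1$. If $\Pi=I_N$, then $J_i(\mathcal P)=P_i^{-1}$ and equality holds. ∎

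### C. Optimality of the Modified CM/CI

Call (1) with $U_{i,k}=\tilde R_i$ the *exact-covariance filter*. The proof of Theorem 1 applies to it unchanged, so it has the same limiting gains and covariances as the online algorithms.

Let $S^C=\sum_jX_j$. By Lemmas 2 and 3 with one node, the prior covariance of the CKF converges to the solution of

$$P^C=A\big((P^C)^{-1}+S^C\big)^{-1}A^T+Q .$$

**Theorem 2.** *Assume the hypotheses of Theorem 1.*

1) *Among the filters*

$$\hat x_{i,k|k}=\hat x_{i,k}+K_k(\tilde y_{i,k}-\tilde C_i\hat x_{i,k}),\qquad \hat x_{i,k+1}=A\hat x_{i,k|k},\qquad\hat x_{i,1}=A\hat x_0,$$

*with deterministic gains $K_k$, the exact-covariance filter with $\Pi=I_N$ has the least error covariance at every $k$. Thus the Modified CM has the limiting gain and covariance of this optimal filter (almost surely for the stochastic method).*

2) *If $\delta_\gamma<1$, then for both the Modified CM and the Modified CI,*

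$$P^C\le\tilde P_i\le P_i\le\frac{1}{1-\delta_\gamma^2}\,P^C .$$

3) *As $\gamma\to\infty$, the exact-covariance filter converges to the CKF at every fixed $k$, for either choice of $\Pi$.*

*Proof.* 1) Let $Z>0$ be the prior error covariance. Put $\bar Z=(Z^{-1}+S_i)^{-1}$ and $K_*=\bar Z\tilde C_i\tilde R_i^\dagger$. By (2), $K_*(\tilde C_iZ\tilde C_i+\tilde R_i)=Z\tilde C_i$. Also $Z-K_*\tilde C_iZ=\bar Z$. Hence a gain $K$ produces the posterior covariance

$$(I-K\tilde C_i)Z(I-K\tilde C_i)^T+K\tilde R_iK^T=\bar Z+(K-K_*)(\tilde C_iZ\tilde C_i+\tilde R_i)(K-K_*)^T .$$

This is minimized by $K_*$, the gain of the exact-covariance filter. Since $\bar Z$ increases with $Z$, the claim follows by induction on $k$.

2) Expanding $(\tilde C_i-N\tilde R_i)\tilde R_i^\dagger(\tilde C_i-N\tilde R_i)\ge0$ with (2) gives

$$S_i\ge2N\tilde C_i-N^2\tilde R_i=\sum_j\Big[1-\big(1-Nl_{ij}^{(\gamma)}\big)^2\Big]X_j\ge(1-\delta_\gamma^2)S^C .$$

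Let $c=(1-\delta_\gamma^2)^{-1}\ge1$ and $Z_j=cP^C$ for all $j$. Then

$$F_i(\mathbf Z,S_i)\le F_i(\mathbf Z,S^C/c)=c(P^C-Q)+Q\le cP^C .$$

The recursion started at $\mathbf Z$ therefore stays below $cP^C$, and Lemma 3 gives $P_i\le cP^C$. The middle inequality is part of Theorem 1.

The CKF prediction is the conditional mean given all past measurements [17]. It therefore has the least error covariance among all estimates based on them. Letting $k\to\infty$ gives $P^C\le\tilde P_i$.

3) Both $N\tilde C_i$ and $N^2\tilde R_i$ tend to $S^C$, and $\ker S^C\subseteq\ker\tilde R_i$. By (3), $(N^2\tilde R_i)^\dagger\to(S^C)^\dagger$. Since $\sum_jC_j^TR_j^{-1}y_{j,k}$ lies in the range of $S^C$, we obtain

$$S_i\to S^C,\qquad \tilde C_i\tilde R_i^\dagger\tilde y_{i,k}=(N\tilde C_i)(N^2\tilde R_i)^\dagger(N\tilde y_{i,k})\to\sum_jC_j^TR_j^{-1}y_{j,k}.$$

These are the information terms of the CKF. All nodes start from the CKF prior and $\Pi$ is row-stochastic, so induction on $k$ in (1) completes the proof. ∎

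### D. Essential Discussions

**Remark 1.** Theorem 1 contains Theorems 1 and 2 of [1] when $\Pi=I_N$, and Theorems 4–6 when $\Pi=\mathcal L^\gamma$. Taking $S_{i,k}=C_i^TR_{i,k}^{-1}C_i$ with $R_{i,k}\to R_i>0$ in Lemmas 2 and 3 also gives the general Riccati statements [1, Lemmas 4 and 7]. No step uses $A^{-1}$. The finite-$k$ error formulas for $U_{i,k}$ in [1, Lemmas 1 and 3] are not needed and are not reproved.

**Remark 2.** Theorem 2 contains Theorems 3 and 7 of [1]. As in the proofs given there, the limit in $\gamma$ is taken with the covariance estimate replaced by its limit $\tilde R_i$. The stochastic method retains a sampling error at finite $k$, however large $\gamma$ is.

**Remark 3.** The ordinary CM is one of the filters in part 1) of Theorem 2, so it cannot outperform the Modified CM in steady state. Part 2) gives the exponential convergence in [1, Corollary 1], which is derived there from [5]; the finitely many small values of $\gamma$ are absorbed in the constant. For symmetric $\mathcal L$, it shows that $\|P_i-P^C\|_2=O(|\lambda_2|^{2\gamma})$ for both modified filters.

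## V. Conclusion

The steady-state theory of the Modified CM and Modified CI follows, under the hypotheses of Theorem 1, from three short arguments. A dimension count gives existence of the Riccati solution, the scaling inequality (7) gives uniqueness and convergence, and the convexity inequality (8) gives stability and consistency. No Gramian bound, path expansion, continuity theorem for Riccati solutions or invertibility of the state matrix is required. The contraction factor in (5) relies on $Q>0$, and singular process noise is not covered.
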